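# Fleet-Size-Independent Convergence of Ordinal Protocols for Electric Vehicles and Other Polyhedral Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study decentralized load scheduling when devices do not follow a common update rule. Each device chooses from a polytope whose edge directions lie in a fixed finite set, and the cost is a smooth, strongly convex function of the total load. Devices may act in any order, on stale or distorted prices. They need only respect the price comparisons that hold with margin greater than δ after the update, and remove a fraction η of their avoidable cost along those comparisons in each epoch. We prove that the total load converges geometrically to within O(δ) of the optimum, with constants independent of the number of devices and of their energies, deadlines and ratings. In general the constants grow exponentially with the number T of slots, and for the error constant this is unavoidable. For electric vehicles, the limiting error is at most (T−1)δ per slot and the time constant is at most 1/η + T²/4 epochs. Both bounds are tight up to constant factors. Under the general assumptions above, the Frank–Wolfe protocol with its standard step size and unknown delays of at most d has cost error O((d+1)²/k²) after k iterations, without strict complementarity.

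**Index Terms**—Asynchronous computation, electric vehicle charging, Frank–Wolfe method, ordinal information, valley-filling.

## NOTATION

For $x\in\mathbb R^T$ and a set $S$ of slots, $x(S):=\sum_{t\in S}x(t)$. The indicator of $S$ is $\mathbf 1_S$, and $e_t:=\mathbf 1_{\{t\}}$. The Euclidean norm is $\|\cdot\|$.

| Symbol | Meaning |
|---|---|
| $D$ | Base load |
| $r_n^k$, $\mathcal F_n$ | Profile of device $n$ at iteration $k$, and its feasible set |
| $L^k$, $L^*$ | Total load at iteration $k$, and optimal total load |
| $\Phi$, $\Phi^*$ | Cost function and optimal cost |
| $\mathcal A$ | Set of edge directions |
| $\delta$, $\eta$ | Comparison margin, and responsiveness per epoch |

## I. INTRODUCTION

Electric vehicles (EVs) can move their consumption into the valleys of the base load, and a broadcast price is a cheap way to tell them where the valleys are. However, the utility does not write the software in the chargers. Chargers wake at different times, see prices of different ages, and react to them in different ways. A useful guarantee should survive this diversity and should not weaken as the fleet grows.

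Gan, Topcu and Low [1] proved two facts that bear on this question. The optimal total load of an EV fleet is the same for every strictly convex cost applied slot by slot. It is also reached by a prescribed proximal iteration under delays of at most $d$, if the step size is of order $1/(N(3d+1))$ for $N$ vehicles. The first fact suggests that only the order of the prices should matter, whereas the proof of the second uses their values and gives no rate. We ask how well a fleet can do when it only gets the clear price comparisons right.

Earlier convergence results are of three kinds.

The first kind concerns proximal and coordinate methods. Error bounds give linear rates with instance-dependent constants [2]. For quadratic costs on sums of base polytopes, which include EV fleets, simultaneous projections have a worst-case time constant of order $NT^2$ [3], [4]. Exact updates in random order need $O(T^2)$ passes per constant-factor gain, or $O(T)$ with acceleration [4]. The bounds in [3], [4] assume fresh prices. With stale prices, undamped best responses can oscillate [5].

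The second kind concerns the Frank–Wolfe method. Zhang, Kekatos and Giannakis [6] applied it to EVs, for which it needs only a ranking of the slots. Its standard bound is $O(1/k)$ in cost [7], hence $O(k^{-1/2})$ in load. On polytopes, $O(1/k^2)$ is known for predetermined step sizes under strict complementarity, with constants or waiting times that depend on the optimum [8], [9]. Variants with away steps converge linearly, at a rate governed by the pyramidal width [10], which depends on the device specifications.

The third kind shows that errors do not accumulate in certain piecewise constant systems. Examples are the perceptron cycling theorem [11], invariant regions for error diffusion [12], and the sensitivity bound of [13]. Their constants are attached to one given system. The idea of treating subspaces of different dimensions at separated scales, which we use in Lemma 2, comes from this line of work. The quadratic bounds on partial sums in the Appendix have precedents in fair scheduling and adversarial load balancing [14], [15].

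This paper makes three contributions. They assume polyhedral devices with edge directions in a fixed finite set and, except for EVs, a smooth and strongly convex cost.

First, every ordinal response process, as defined in Section II, converges geometrically to an $O(\delta)$ neighborhood of the optimal load (Theorem 1). The order of updates may be adversarial. The constants depend only on the edge directions, the horizon, the curvature of the cost, and $\eta$.

Second, the Frank–Wolfe protocol has cost error $O((d+1)^2/k^2)$ from the first iteration, without knowledge of $N$ or $d$ (Theorem 2). To our knowledge, an $O(1/k^2)$ bound on every polytope without strict complementarity is new even for one device and no delay.

Third, for EVs we obtain polynomial constants, valid under arbitrary strictly increasing distortions of the price (Theorems 3 and 4), together with worst-case instances that match them up to constant factors.

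Section II states the model, and Section III develops the main lemma. Section IV gives the convergence theorems. Section V presents the worst-case instances, and Section VI treats discrete loads and other extensions.

## II. PROBLEM FORMULATION

There are $N$ devices and $T$ slots. Device $n$ chooses a profile $r_n$ in a nonempty polytope $\mathcal F_n\subset\mathbb R^T$. The utility wishes to solve

$$
\min\ \Phi(L)\quad\text{s.t.}\quad L=D+\sum_n r_n,\qquad r_n\in\mathcal F_n. \tag{1}
$$

We make two assumptions throughout.

**(A1)** There is a nonempty finite set $\mathcal A=-\mathcal A$ of nonzero vectors such that every edge of every $\mathcal F_n$ is parallel to a member of $\mathcal A$.

**(A2)** The cost $\Phi:\mathbb R^T\to\mathbb R$ is $\mu$-strongly convex, and the price $\nabla\Phi$ is $\beta$-Lipschitz.

Fix an optimal profile $r^*$. Its total load $L^*$ is unique, and each $r_n^*$ minimizes $\langle\nabla\Phi(L^*),\cdot\rangle$ over $\mathcal F_n$. Every feasible total load satisfies

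$$
\tfrac{\mu}{2}\|L-L^*\|^2\le\Phi(L)-\Phi^*. \tag{2}
$$

*Remark 1:* The EV model of [1] is

$$
\mathcal F_n=\Big\{r:\ 0\le r\le\bar r_n,\ \sum_t r(t)=R_n\Big\}. \tag{3}
$$

At most two coordinates vary along an edge, so (A1) holds with $\mathcal A=\{e_s-e_t:s\ne t\}$. More generally, the edges of a polytope $\{r:Ar\le b_n\}$ lie along one-dimensional kernels of row submatrices of $A$, whatever $b_n$ is. Each edge of a linear image of a polytope is parallel to the image of an edge. Thus (A1) covers linear models of ramp-limited loads, thermal loads and lossy batteries. The set $\mathcal A$ depends on the efficiencies and leakage rates present, but not on capacities, ratings or deadlines.

*Definition 1:* A vector $u$ *coarsens* a vector $q$ if

$$
\langle u,a\rangle>0\ \Longrightarrow\ \langle q,a\rangle>0\qquad\text{for all }a\in\mathcal A.
$$

For $\delta\ge0$, the vector $u$ is *$\delta$-evident at $L$* if

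$$
\langle u,a\rangle>0\ \Longrightarrow\ \langle\nabla\Phi(L),a\rangle>\delta\qquad\text{for all }a\in\mathcal A.
$$

For EVs, $\mathbf 1_S$ is $\delta$-evident when every price in $S$ exceeds every price outside $S$ by more than $\delta$.

Define the avoidable cost of device $n$ along $u$ by

$$
X_n^k(u):=\langle u,r_n^k\rangle-\min_{r\in\mathcal F_n}\langle u,r\rangle\ \ge0.
$$

For $u=\mathbf 1_S$, this is the energy that the device could move out of $S$.

*Definition 2:* A sequence $r^0,r^1,\dots$ of feasible profiles is *$\delta$-ordinal*, with gains $\theta_n^k\in[0,1]$, if

$$
X_n^{k+1}(u)\le(1-\theta_n^k)X_n^k(u) \tag{4}
$$

for all $n$, all $k$, and all $u$ that are $\delta$-evident at $L^{k+1}$. For $0<\eta\le1$, iterations $k_0,\dots,k_1-1$ form an *$\eta$-epoch* if

$$
\prod_{k=k_0}^{k_1-1}(1-\theta_n^k)\le1-\eta\qquad\text{for every }n.
$$

An idle device satisfies (4) with gain zero. Neither the length of an epoch nor the order of updates within it is restricted.

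*Remark 2:* Evidence is judged at the load *after* the iteration. Hence $\delta$ has to cover delay, measurement error, and the effect of simultaneous moves. If a whole fleet makes undamped moves at once, $\delta$ is large.

## III. ORDINAL RESPONSES AND EVIDENT VECTORS

*Property 1:* Let $\mathcal F$ be a polytope with edges parallel to members of $\mathcal A$. If $u$ coarsens $q$, every minimizer of $\langle q,\cdot\rangle$ over $\mathcal F$ also minimizes $\langle u,\cdot\rangle$.

*Proof:* Let $g$ be a minimizing vertex. Each edge leaving $g$ has a direction $a\in\mathcal A$ with $\langle q,a\rangle\ge0$. Applying Definition 1 to $-a$ gives $\langle u,a\rangle\ge0$. So no edge improves $\langle u,\cdot\rangle$, and $g$ minimizes it. All other minimizers for $q$ are convex combinations of such vertices. ∎

*Property 2:* Suppose that device $n$ acts on a vector $q$ satisfying

$$
\langle\nabla\Phi(L^{k+1}),a\rangle>\delta\ \Longrightarrow\ \langle q,a\rangle>0\qquad\text{for all }a\in\mathcal A, \tag{5}
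$$

and sets $r_n^{k+1}=(1-\theta)r_n^k+\theta g$, where $g$ minimizes $\langle q,\cdot\rangle$ over $\mathcal F_n$. Then (4) holds with gain $\theta$.

*Proof:* Every $u$ that is $\delta$-evident at $L^{k+1}$ coarsens $q$. By Property 1, $g$ has zero avoidable cost along $u$. ∎

Both $q$ and $\theta$ may vary with the device and the iteration. If a single device minimizes $\Phi$ exactly over its own profile, Property 2 applies with $q=\nabla\Phi(L^{k+1})$, $\delta=0$ and $\theta=1$.

*Property 3:* Consider a $\delta$-ordinal sequence. If $u$ is $\delta$-evident at $L^{k+1}$, then

$$
\langle u,L^{k+1}\rangle\le\langle u,L^k\rangle. \tag{6}
$$

If iterations $k_0,\dots,k_1-1$ form an $\eta$-epoch, and $u$ is $\delta$-evident at $L^k$ for all $k_0<k\le k_1$, then

$$
\langle u,L^{k_1}\rangle\le\langle u,(1-\eta)L^{k_0}+\eta L^*\rangle. \tag{7}
$$

*Proof:* Summing $X_n^{k+1}(u)\le X_n^k(u)$ over $n$ gives (6). Iterating (4) gives $X_n^{k_1}(u)\le(1-\eta)X_n^{k_0}(u)$, so

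$$
\langle u,r_n^{k_1}\rangle\le(1-\eta)\langle u,r_n^{k_0}\rangle+\eta\langle u,r_n^*\rangle.
$$

Summing over $n$ gives (7). ∎

The cost itself can increase along an ordinal sequence, because its gradient need not be evident. We therefore use a family of relaxed costs. Let $\mathcal V$ be the finite family of subspaces spanned by subsets of $\mathcal A$, including $\{0\}$. For $V\in\mathcal V$, let $L_V$ minimize $\Phi$ over $L+V$, and put

$$
\Phi_V(L):=\Phi(L_V),\qquad u_V(L):=\nabla\Phi(L_V).
$$

Then $\Phi_V$ is convex, $\Phi_V\le\Phi_{\{0\}}=\Phi$, and $u_V(L)\perp V$. Define

$$
\nu:=\max_{a\in\mathcal A}\|a\|,\qquad
\sigma:=\min_{V\in\mathcal V,\ a\in\mathcal A\setminus V}\operatorname{dist}(a,V)>0,
$$

$$
\Gamma:=2+\frac{9\beta\nu^2}{\mu\sigma^2},\qquad C:=\Gamma^T. \tag{8}
$$

The constant $C$ depends only on $\mathcal A$, $T$ and $\beta/\mu$.

*Lemma 1:* Let $V\in\mathcal V$, let $L,M\in\mathbb R^T$, and put $u=u_V(L)$.

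a) $\Phi_V(M)\ge\Phi_V(L)+\langle u,M-L\rangle+\|u_V(M)-u\|^2/(2\beta)$.

b) $\|\nabla\Phi(L)-u\|^2\le2\beta\,(\Phi(L)-\Phi_V(L))$.

c) For $a\in\mathcal A\setminus V$, we have $\Phi_V(L)-\Phi_{V+\mathbb Ra}(L)\le\langle u,a\rangle^2/(2\mu\sigma^2)$.

d) If $\langle u,L\rangle\le\langle u,(1-\eta)M+\eta L^*\rangle$, then $\Phi_V(L)-\Phi^*\le(1-\eta)(\Phi_V(M)-\Phi^*)$.

*Proof:* A convex function on $\mathbb R^T$ with $\beta$-Lipschitz gradient satisfies [16, Thm. 2.1.5]

$$
\Phi(y)\ge\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\frac{\|\nabla\Phi(y)-\nabla\Phi(x)\|^2}{2\beta}.
$$

Take $x=L_V$ and use $u\perp V$. The choice $y=M_V$ gives a), and $y=L$ gives b).

For $v\in V$ and $s\in\mathbb R$, strong convexity gives

$$
\Phi(L_V+v+sa)\ge\Phi_V(L)+s\langle u,a\rangle+\mu\sigma^2s^2/2.
$$

Minimizing over $v$ and $s$ gives c).

Under the hypothesis of d), part a) gives $\Phi_V(L)\le\Phi_V((1-\eta)M+\eta L^*)$. Convexity and $\Phi_V(L^*)\le\Phi^*$ complete the proof. ∎

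For $\lambda>0$, define the *$\lambda$-score* of $V$ at $L$ as

$$
\Phi_V(L)+\lambda\Gamma^{\dim V}.
$$

The next lemma says that a subspace with nearly the largest score absorbs all doubtful comparisons.

*Lemma 2:* Let $\lambda>0$ satisfy $\lambda\ge\delta^2/(2\beta\nu^2)$. Suppose that the $\lambda$-score of $V$ at $L$ is within $\lambda$ of the largest score in $\mathcal V$. Then $u=u_V(L)$ is $\delta$-evident at $L$, and

$$
|\langle u,a\rangle|\ge3\nu\sqrt{2\beta\lambda}\qquad\text{for all }a\in\mathcal A\setminus V. \tag{9}
$$

*Proof:* Let $i=\dim V$ and $\rho=\sqrt{2\beta\lambda\Gamma^i}$. Comparing the scores of $V$ and $\{0\}$ gives $\Phi(L)-\Phi_V(L)\le\lambda\Gamma^i$. By Lemma 1b),

$$
\|\nabla\Phi(L)-u\|\le\rho.
$$

For $a\in\mathcal A\setminus V$, comparison with $V+\mathbb Ra$ gives

$$
\Phi_V(L)-\Phi_{V+\mathbb Ra}(L)\ge\lambda(\Gamma^{i+1}-\Gamma^i-1)\ge\lambda(\Gamma-2)\Gamma^i.
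$$

Lemma 1c) and (8) now yield $|\langle u,a\rangle|\ge3\nu\rho$, which implies (9).

If $\langle u,a\rangle>0$, then $a\notin V$, and therefore

$$
\langle\nabla\Phi(L),a\rangle\ge3\nu\rho-\nu\rho>\nu\rho\ge\delta. \qquad∎
$$

## IV. CONVERGENCE OF DECENTRALIZED SCHEDULING

### A. Arbitrary Ordinal Responses

*Theorem 1:* Assume (A1) and (A2). If a $\delta$-ordinal sequence has completed $m$ disjoint $\eta$-epochs by iteration $k$, then

$$
\Phi(L^k)-\Phi^*\le\frac{C\delta^2}{2\beta\nu^2}
+(1+\eta C)\Big(1-\frac1{C+1/\eta}\Big)^m\big(\Phi(L^0)-\Phi^*\big). \tag{10}
$$

*Proof:* Put $\lambda_0=\delta^2/(2\beta\nu^2)$. For $\alpha>0$, let $\lambda=\lambda_0+\alpha$ and

$$
B_V(\alpha):=\lambda\,(C-\Gamma^{\dim V})+\alpha/\eta.
$$

Define the region

$$
\mathcal K(\alpha):=\{L:\ \Phi_V(L)-\Phi^*\le B_V(\alpha)\ \text{ for all }V\in\mathcal V\}.
$$

Equivalently, $L\in\mathcal K(\alpha)$ when its largest $\lambda$-score is at most $\Phi^*+\lambda C+\alpha/\eta$.

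*Step 1: The region is invariant.* Let $V$ have the largest score at $L^{k+1}$. By Lemma 2, $u_V(L^{k+1})$ is $\delta$-evident there. Then (6) and Lemma 1a) give $\Phi_V(L^k)\ge\Phi_V(L^{k+1})$. Hence the largest score never increases, and the sequence cannot leave $\mathcal K(\alpha)$.

*Step 2: An epoch lowers every bound by $\alpha$.* Let iterations $k_0,\dots,k_1-1$ form an $\eta$-epoch, with $L^{k_0}\in\mathcal K(\alpha)$. Suppose that for some $V$,

$$
\Phi_V(L^k)-\Phi^*>B_V(\alpha)-\alpha \tag{11}
$$

holds at $k=k_1$. Write $u^k=u_V(L^k)$. We trace this subspace backward through the epoch.

Suppose that (11) holds at $k+1$, where $k_0\le k<k_1$. Since $L^{k+1}\in\mathcal K(\alpha)$, the score of $V$ is within $\alpha\le\lambda$ of the largest. By Lemma 2, $u^{k+1}$ is $\delta$-evident at $L^{k+1}$ and satisfies (9). By (6) and Lemma 1a),

$$
\Phi_V(L^k)\ge\Phi_V(L^{k+1})+\frac{\|u^k-u^{k+1}\|^2}{2\beta}.
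$$

Thus (11) also holds at $k$. Since $L^k\in\mathcal K(\alpha)$, we further obtain $\|u^k-u^{k+1}\|\le\sqrt{2\beta\alpha}$. By (9), $\langle u^k,a\rangle$ and $\langle u^{k+1},a\rangle$ have the same sign for $a\in\mathcal A\setminus V$. Both vanish for $a\in V$.

By induction, all of $u^{k_0},\dots,u^{k_1}$ have the same signs on $\mathcal A$. Evidence depends only on these signs. So the single vector $u^{k_1}$ is $\delta$-evident at every $L^k$ with $k_0<k\le k_1$. Inequality (7) and Lemma 1d) give

$$
\Phi_V(L^{k_1})-\Phi^*\le(1-\eta)B_V(\alpha)\le B_V(\alpha)-\alpha,
$$

because $B_V(\alpha)\ge\alpha/\eta$. This contradicts (11).

*Step 3: The regions shrink geometrically.* Each $B_V$ is affine in $\alpha$, with slope at most $C+1/\eta$. Step 2 therefore gives

$$
L^{k_1}\in\mathcal K\Big(\alpha\Big(1-\frac1{C+1/\eta}\Big)\Big).
$$

Since $\Phi_V\le\Phi$, we have $L^0\in\mathcal K(\alpha)$ for every $\alpha>\eta(\Phi(L^0)-\Phi^*)$. Apply the contraction once per epoch, and Step 1 between and after the epochs. Finally, take $V=\{0\}$, use $B_{\{0\}}(\alpha)\le C\lambda_0+\alpha(C+1/\eta)$, and let the initial $\alpha$ decrease to $\eta(\Phi(L^0)-\Phi^*)$. ∎

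By (2), the limiting load error is linear in $\delta$. Neither its coefficient nor the contraction factor involves the number or the sizes of the devices.

### B. Asynchronous Averaging

Devices that update in parallel can drive $\delta$ to zero by averaging their responses. For $c=2$, Algorithm 1 is the Frank–Wolfe protocol of [6], run with outdated information.

> **Algorithm 1** Asynchronous averaging
>
> **Input:** A common iteration counter, a common parameter $c\in\{1,2\}$, and arbitrary $r_n^0\in\mathcal F_n$.
>
> **Output:** Feasible profiles $r^1,r^2,\dots$
>
> For $k=0,1,\dots$, with $\theta_k:=c/(k+c)$:
>
> i) The utility computes a total load from the latest reports that it holds, and broadcasts the corresponding price.
>
> ii) Device $n$ picks a cheapest $g_n^k\in\mathcal F_n$ under the latest price that it holds. Ties are broken arbitrarily.
>
> iii) Device $n$ sets $r_n^{k+1}=(1-\theta_k)r_n^k+\theta_kg_n^k$ and reports it.

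We say that *delays are at most $d$* if each price used at iteration $k$ equals $\nabla\Phi(\tilde L)$, where

$$
\tilde L=D+\sum_{n'}r_{n'}^{k-\tau_{n'}},\qquad 0\le\tau_{n'}\le\min\{k,d\}.
$$

The delays may depend on $k$ and on the receiving device. The algorithm does not use $d$.

Measure the flexibility of the fleet by

$$
W:=\sum_n\operatorname{diam}\mathcal F_n,\qquad
W_\infty:=\max_t\sum_n\Big(\max_{r\in\mathcal F_n}r(t)-\min_{r\in\mathcal F_n}r(t)\Big).
$$

These quantities scale with the load itself. We exclude the trivial case $W=0$.

*Lemma 3:* Every load $\tilde L$ used at iteration $k$ satisfies

$$
\|\tilde L-L^{k+1}\|\le(d+1)\theta_kW,\qquad
\|\tilde L-L^{k+1}\|_\infty\le(d+1)\theta_kW_\infty.
$$

*Proof:* We have $r_n^{k+1}-r_n^{k-\tau}=\phi\,(z-r_n^{k-\tau})$ for some $z\in\mathcal F_n$, where $\phi=1-\prod_{i=k-\tau}^k(1-\theta_i)$. For $c=1$ and $c=2$, respectively,

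$$
\phi=\frac{\tau+1}{k+1}\qquad\text{and}\qquad\phi=\frac{(\tau+1)(2k+2-\tau)}{(k+1)(k+2)}.
$$

In both cases $\phi\le(d+1)\theta_k$. Sum over the devices. ∎

*Theorem 2:* Assume (A1) and (A2). With $c=2$ and delays at most $d$, Algorithm 1 satisfies

$$
\Phi(L^k)-\Phi^*\le\frac{2C\beta(d+1)^2W^2}{(k+1)^2}\qquad\text{for all }k\ge1.
$$

*Proof:* Let $\lambda_k=2\beta(d+1)^2W^2/(k+1)^2$. We prove by induction that, for $k\ge1$,

$$
\Phi_V(L^k)-\Phi^*\le\lambda_k(C-\Gamma^{\dim V})\qquad\text{for all }V\in\mathcal V. \tag{12}
$$

To prove (12) at $k+1$, it suffices to check a subspace $V$ with the largest $\lambda_{k+1}$-score at $L^{k+1}$.

By Lemma 3, every price used at iteration $k$ satisfies (5) with $\delta=\nu\beta(d+1)\theta_kW$. By Property 2, this one iteration is a $\theta_k$-epoch. Also $\delta^2/(2\beta\nu^2)=\lambda_{k+1}$, so Lemma 2 shows that $u_V(L^{k+1})$ is $\delta$-evident. Inequality (7) and Lemma 1d) give

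$$
\Phi_V(L^{k+1})-\Phi^*\le(1-\theta_k)(\Phi_V(L^k)-\Phi^*).
$$

For $k=0$ the right side is zero, which starts the induction. For $k\ge1$, we have $(1-\theta_k)\lambda_k\le\lambda_{k+1}$ because $k(k+2)\le(k+1)^2$. This proves (12). Now take $V=\{0\}$. ∎

*Corollary 1:* Let $\mathcal F\subset\mathbb R^T$ be any polytope with more than one point, let $\mathcal A$ consist of its edge directions, and assume (A2). The Frank–Wolfe method with step $2/(k+2)$ has cost error at most $2C\beta(\operatorname{diam}\mathcal F)^2/(k+1)^2$ for every $k\ge1$, wherever the optimum lies.

*Remark 3:* The exponent cannot be improved. For $\mathcal F=[-1,1]$ and $\Phi(x)=x^2/2$, consecutive iterates differ by at least $\theta_k$, so one of them has cost at least $\theta_k^2/8$. Corollary 1 improves on the usual $O(1/k)$ bound once $k$ is of order $C$. It is therefore consistent with the lower bounds of [7], which concern $k$ smaller than the dimension.

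### C. Electric Vehicles

Call a fleet *shiftable* if (A1) holds with $\mathcal A=\{e_s-e_t:s\ne t\}$, where $T\ge2$. Its total energy is the same for all feasible profiles. By Remark 1, every EV fleet is shiftable.

For shiftable fleets we take $\Phi(L)=\frac12\|L\|^2$, so that $\delta$ is measured in units of load. For EVs this loses nothing. By [1, Thm. 2], the same $L^*$ minimizes $\sum_tU(L(t))$ for every differentiable, strictly convex $U$.

Condition (5) holds whenever $q$ is a strictly increasing function, applied slot by slot, of a load $\tilde L$ with $\|\tilde L-L^{k+1}\|_\infty\le\delta/2$. This function may be private, discontinuous and time-varying.

*Theorem 3:* For a shiftable fleet, suppose that a $\delta$-ordinal sequence has completed $m$ disjoint $\eta$-epochs by iteration $k$. Let

$$
\kappa:=\frac1\eta+\frac{T^2}4,\qquad
v_m:=\frac T2\Big(1-\frac1\kappa\Big)^m\|L^0-L^*\|_\infty.
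$$

Then

$$
\|L^k-L^*\|_\infty\le(T-1)\delta+v_m,
$$

$$
\max_tL^k(t)\le\max_tL^*(t)+\frac{(T-1)\delta}2+v_m.
$$

*Proof:* See the Appendix.

*Theorem 4:* For a shiftable fleet, run Algorithm 1 with $c\in\{1,2\}$ and delays at most $d$. Each device may apply any strictly increasing distortion to its price. Then

$$
\|L^k-L^*\|_\infty\le\frac{c\,(T-1)(d+1)W_\infty}{k}\qquad\text{for all }k\ge1.
$$

*Proof:* See the Appendix.

Thus the utility need only broadcast a ranking of the slots. For EVs, $W_\infty$ is at most the largest total charger rating connected in any slot.

*Remark 4:* Definition 2 also includes the proximal EV update of [1], with private step sizes and distortions. Suppose that EV $n$ projects $r_n^k-p$ onto (3). Here $p=\varphi_n(\tilde L)$, all difference quotients of $\varphi_n$ are at least $\gamma_n>0$, and $\|\tilde L-L^{k+1}\|_\infty\le\delta/4$. The projection is $r_n^k-p+\xi$ clipped to $[0,\bar r_n]$, for a scalar $\xi$.

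If $\mathbf 1_S$ is $\delta$-evident at $L^{k+1}$, then $p$ has a gap of at least $G=\gamma_n\delta/2$ between $S$ and its complement. So either $\xi\le\min_Sp-G/2$ or $\xi\ge\max_{S^c}p+G/2$. In the first case each slot of $S$ loses at least $G/2$ or is emptied. In the second, each slot outside $S$ gains at least $G/2$ or is filled. Either way, $X_n(\mathbf 1_S)\le R_n$ falls by at least $\min\{X_n^k(\mathbf 1_S),G/2\}$.

Every evident vector is a constant plus a nonnegative combination of the indicators of its upper level sets. These indicators are evident, and $X_n$ is additive over them by Property 1. Hence (4) holds with gain $\min\{1,\gamma_n\delta/(4R_n)\}$.

## V. CASE STUDIES

The following instances are analyzed exactly, with $\Phi(L)=\frac12\|L\|^2$. In the first three, $T\ge3$ and there are $T-1$ vehicles. EV $j$ can use slots $j$ and $j+1$, and can take all its energy in either.

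**Limiting Error.** Give each EV energy at least $\delta T^2/8$, all placed in its earlier slot. Choose $D$ so that $L(j)-L(j+1)=\delta$ for every $j$. The load becomes flat if each EV $j$ postpones $\delta j(T-j)/2$ units. However, an EV that misjudges its price difference by $\delta$ sees a tie, and may stay where it is with gain one. The peak then exceeds the optimum by $(T-1)\delta/2$ forever. The limiting peak bound in Theorem 3 is therefore exact, and the slotwise bound is tight within a factor of two.

**Time Constant.** Give each EV energy 2, and let $D=e_1+e_T$, so that $L^*\equiv2$. Write the two rates of EV $j$ as $(1+z_j,1-z_j)$, and set $z_0=z_T=0$. Then $L(t)-2=z_t-z_{t-1}$. Exact minimization by EV $j$ replaces $z_j$ with $(z_{j-1}+z_{j+1})/2$, and has $\delta=0$ and gain one.

Start from $z_j=\sin(\pi j/T)$, for which $\|L^0-L^*\|_\infty=\sin(\pi/T)$. In each epoch, update the odd EVs and then the even ones. Each half of an epoch turns a lower bound $z_j\ge b\sin(\pi j/T)$, valid for all $j$, into the same bound with $b\cos(\pi/T)$ in place of $b$. After $m$ epochs,

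$$
\|L-L^*\|_\infty\ge z_1\ge\cos^{2m}(\pi/T)\,\|L^0-L^*\|_\infty.
$$

Order $T^2$ epochs are thus necessary. For $\eta\le1/2$, order $1/\eta$ is also necessary, as shown by a single EV that should vacate a slot and removes a fraction $\eta$ of its load there per epoch. So $\kappa$ has the right order.

**Averaging with Delays.** Give each EV energy 1, and let $D=e_1$. The optimum $L^*\equiv1$ has every EV in its later slot. Start there and run Algorithm 1 with $c=1$. Refresh the price every $d+1$ iterations, and break ties toward the earlier slot.

Let $z_j$ count the responses so far in which EV $j$ chose slot $j$, with $z_0=z_T=0$. Then $k(L^k(t)-1)=z_t-z_{t-1}$. Between two refreshes, $z_j$ grows by $d+1$ if $2z_j\le z_{j-1}+z_{j+1}$, and otherwise stays fixed.

Theorem 4 bounds the counts, so they eventually stop growing. At that point each $2z_j-z_{j-1}-z_{j+1}$ is a positive multiple of $d+1$. Hence $z_j-(d+1)j(T-j)/2$ is concave and vanishes at both ends, so it is nonnegative. For all large $k$,

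$$
L^k(1)-L^*(1)=\frac{z_1}k\ge\frac{(T-1)(d+1)}{2k}.
$$

Here $W_\infty=2$. For $c=1$, Theorem 4 is tight within a factor of four, jointly in $T$, $d$ and $k$.

**Lossy Shifting.** Fix $\gamma>1$. Device $t<T$ can remove load from slot $t$ by adding $\gamma$ times as much to slot $t+1$. Device $T$ can remove load from slot $T$. Thus $\mathcal A$ consists of $\pm(e_t-\gamma e_{t+1})$ and $\pm e_T$. Start from

$$
L(t)=\delta\,(1+\gamma+\dots+\gamma^{T-t}).
$$

If the devices are large enough, $L^*=0$. But $|\langle L,a\rangle|=\delta$ for every $a\in\mathcal A$, so only the zero vector is $\delta$-evident. All devices may stand still with gain one, leaving an error of at least $\gamma^{T-1}\delta$. The error constant in Theorem 1 must therefore be exponential in $T$ for some device models.

**Unrestricted Directions.** Let $T=2$ and $D=(0,2\varepsilon)$, and let two devices choose from the segments joining $0$ to $(\pm1,-\varepsilon)$. Then $L^*=0$. Take these two vectors and their negatives as $\mathcal A$. With $\delta=2\varepsilon^2$, both devices may stay at $0$, leaving an error of $\sqrt{2\delta}$. Letting $\varepsilon\to0$ shows that no bound linear in $\delta$ holds uniformly over all sets of directions.

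## VI. EXTENSIONS

### A. Discrete and Uninterruptible Loads

Suppose that each device chooses from a finite set of profiles, and let $\mathcal F_n$ be its convex hull. A cheapest element of the finite set is also cheapest in $\mathcal F_n$, so undamped responses need no rounding. For on/off chargers and uninterruptible constant-power loads, all edges are parallel to vectors in $\{-1,0,1\}^T$, whatever the power ratings.

*Corollary 2:* Assume (A2), and (A1) for the convex hulls. Let $\omega=\max_n\operatorname{diam}\mathcal F_n$. Suppose that at each iteration $k$, one device switches to a cheapest profile under a price $\nabla\Phi(L^{k-\tau})$ with $0\le\tau\le\min\{k,d\}$. After $m$ passes, each of which contains an update by every device,

$$
\Phi(L)-\Phi^*\le\tfrac12C\beta(d+1)^2\omega^2+(1+C)\,e^{-m/(C+1)}\big(\Phi(L^0)-\Phi^*\big).
$$

*Proof:* We have $\|L^{k-\tau}-L^{k+1}\|\le(d+1)\omega$. Apply Property 2 and Theorem 1 with $\delta=\nu\beta(d+1)\omega$ and $\eta=1$. ∎

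Here $\Phi^*$ is the optimum of the convex relaxation, and hence a lower bound on the discrete optimum. Fix $\mathcal A$, $T$, $\mu$, $\beta$, $d$ and $\omega$. If the initial gap is polynomial in $N$, then $O(\log N)$ passes, in any order, leave an additive gap that does not grow with $N$.

### B. Network Costs and Base Polytopes

Theorems 1 and 2 do not require the coordinates to be time slots or the cost to be separable. Indexing coordinates by pairs of a line and a slot covers quadratic line losses with positive resistances in a linear flow model. The constant $C$ then depends on the network, but not on how many devices are connected at each bus.

The base polytope of a submodular function has edges parallel to the vectors $e_s-e_t$ [17]. Theorem 3 therefore applies to the minimum-norm problem of decomposable submodular minimization [3], [4]. Exact block minimization reduces the error $\|L-L^*\|_\infty$ by a factor $\varepsilon$ in $O(T^2\log(T/\varepsilon))$ passes, for every update order and any number of summands.

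## VII. CONCLUSIONS

We showed that polyhedral devices need not share an algorithm in order to approach the minimum of a smooth, strongly convex cost of their total load. It is enough that they act on clear price comparisons. Convergence is then geometric, down to an error linear in the comparison margin, and the constants depend on the edge directions rather than on the fleet. The same argument gives an $O((d+1)^2/k^2)$ cost bound for Frank–Wolfe with delays. For EVs, we determined the limiting error and the time constant up to constant factors. It remains open which other device models admit constants polynomial in the horizon.

## APPENDIX

Throughout, the fleet is shiftable and $\Phi(L)=\frac12\|L\|^2$. Put $h_j:=j(T-j)/2$ for $0\le j\le T$, so that $2h_j-h_{j-1}-h_{j+1}=1$. Call a set of slots *proper* if it is neither empty nor the whole horizon.

*Lemma 4:* Let $x\in\mathbb R^T$, and let $B_0,\dots,B_T$ be real numbers. Suppose that a proper set $S$ of size $j$ comes within $\varepsilon\ge0$ of maximizing $x(S)-B_{|S|}$. Then for $s\in S$ and $t\notin S$,

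$$
x(s)-x(t)\ge2B_j-B_{j-1}-B_{j+1}-2\varepsilon.
$$

*Proof:* Comparison with $S\setminus\{s\}$ gives $x(s)\ge B_j-B_{j-1}-\varepsilon$. Comparison with $S\cup\{t\}$ gives $x(t)\le B_{j+1}-B_j+\varepsilon$. ∎

Let $\ell_j$ be the sum of the $j$ largest entries of $L^*$. Define $b$ as $\delta h$ plus the least concave majorant of $\ell-\delta h$ on $\{0,\dots,T\}$. Since $\ell$ is concave,

$$
\ell_j\le b_j\le\ell_j+\delta h_j. \tag{13}
$$

Moreover, for $0<j<T$,

$$
2b_j-b_{j-1}-b_{j+1}\ge\delta,\quad\text{with equality if }b_j>\ell_j. \tag{14}
$$

*Lemma 5:* Let $L$ be a feasible total load, and let $v\ge0$. If $L(S)\le b_{|S|}+v$ for all $S$, then

$$
\|L-L^*\|_\infty\le(T-1)\delta+v,\qquad
\max_tL(t)\le\ell_1+(T-1)\delta/2+v.
$$

*Proof:* The second claim follows from (13) with $j=1$. For the first we may assume $\delta>0$. Indeed, the hypothesis for $\delta=0$ implies it for every positive $\delta$, and we can pass to the limit.

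Relabel the slots so that $L^*$ is nonincreasing. Write $[i]=\{1,\dots,i\}$ and $y_i=b_i-b_{i-1}$. Call $i$ a *contact* if $b_i=\ell_i$. Both $0$ and $T$ are contacts. At any other contact, (13) and (14) give

$$
L^*(i)\ge y_i>y_{i+1}\ge L^*(i+1).
$$

Hence $\mathbf 1_{[i]}$ coarsens $L^*$. By Property 1, each $r_n^*$ minimizes its energy in $[i]$. Therefore $L([i])\ge L^*([i])=b_i$ at every contact, the cases $i=0$ and $i=T$ being immediate.

Let $i<j$ be consecutive contacts, and let $i<t\le j$. Then

$$
L(t)=L([i]\cup\{t\})-L([i])\le y_{i+1}+v,
$$

$$
L(t)=L([j])-L([j]\setminus\{t\})\ge y_j-v.
$$

The same bounds hold for $L^*$ with $v=0$. By the equality case of (14), $y_{i+1}-y_j=(j-i-1)\delta\le(T-1)\delta$. ∎

*Proof of Theorem 3:* Let $w_j=h_j+1/(2\eta)$, so that $1/(2\eta)\le w_j\le\kappa/2$. For $\alpha>0$, put $B_j=b_j+\alpha w_j$ and

$$
\mathcal P(\alpha):=\{L\text{ feasible}:\ L(S)\le B_{|S|}\text{ for all }S\}.
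$$

The constraints for sets that are not proper hold automatically. By (14), $2B_j-B_{j-1}-B_{j+1}\ge\delta+\alpha$.

We first show that $\mathcal P(\alpha)$ is invariant. If $L^{k+1}\notin\mathcal P(\alpha)$, choose $S$ maximizing $L^{k+1}(S)-B_{|S|}$. This set is proper, and Lemma 4 shows that $\mathbf 1_S$ is $\delta$-evident at $L^{k+1}$. By (6), $L^k(S)\ge L^{k+1}(S)>B_{|S|}$. So $L^k\notin\mathcal P(\alpha)$.

Next, let iterations $k_0,\dots,k_1-1$ form an $\eta$-epoch, with $L^{k_0}\in\mathcal P(\alpha)$. Suppose that a proper set $S$ of size $j$ satisfies

$$
L^k(S)>B_j-\alpha/2 \tag{15}
$$

at $k=k_1$. Whenever (15) holds with $k_0<k\le k_1$, Lemma 4 applies with some $\varepsilon<\alpha/2$. Then $\mathbf 1_S$ is $\delta$-evident at $L^k$, and (6) gives (15) at $k-1$. So $\mathbf 1_S$ is evident throughout the epoch. Using (7) and $L^*(S)\le b_j$, we obtain

$$
L^{k_1}(S)\le(1-\eta)B_j+\eta b_j=B_j-\eta\alpha w_j\le B_j-\alpha/2,
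$$

a contradiction. Hence (15) fails at $k_1$ for every proper $S$. Since $w_j\le\kappa/2$, it follows that $L^{k_1}\in\mathcal P(\alpha(1-1/\kappa))$.

Finally, let $E=\|L^0-L^*\|_\infty$. The loads $L^0$ and $L^*$ have equal sums, so for $|S|=j$,

$$
L^0(S)-b_j\le E\min\{j,T-j\}\le\frac{TE}\kappa\,w_j.
$$

The last step uses $\min\{j,T-j\}\le T/2\le\max\{j,T-j\}$. Thus $L^0\in\mathcal P(\alpha)$ for every $\alpha>TE/\kappa$. After $m$ epochs, letting $\alpha$ decrease to $TE/\kappa$ gives $L^k(S)\le b_{|S|}+v_m$ for all $S$. Lemma 5 completes the proof. ∎

Theorem 4 needs a monotonicity property of best responses. For EVs it is a form of the gross substitutes property.

*Lemma 6:* Let $g^0$ and $g^1$ minimize $\langle q^0,\cdot\rangle$ and $\langle q^1,\cdot\rangle$ over $\mathcal F_n$. If $u$ coarsens $q^1-q^0$, then $\langle u,g^1\rangle\le\langle u,g^0\rangle$.

*Proof:* Let $G_s$ be the face minimizing $\langle q^0+s(q^1-q^0),\cdot\rangle$. The minimum is a lower envelope of finitely many affine functions of $s$. So there are points $0=s_0<\dots<s_l=1$ such that $G_s$ is a fixed face $H_i$ for $s_{i-1}<s<s_i$.

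The points of $H_i$ minimize $\langle q^1-q^0,\cdot\rangle$ over $G_{s_{i-1}}$ and maximize it over $G_{s_i}$. Apply Property 1 to these two faces, noting that $-u$ coarsens $q^0-q^1$. This gives

$$
\max_{g\in G_{s_i}}\langle u,g\rangle=\min_{g\in G_{s_{i-1}}}\langle u,g\rangle.
$$

Chaining over $i$ proves the claim. ∎

*Proof of Theorem 4:* By Property 1, a cheapest profile under a strictly increasing distortion of $\tilde L$ is also cheapest under $\tilde L$. We may therefore ignore the distortions.

Write $\Delta^k=L^k-L^*$. Fix $\zeta>1$, and for $k\ge1$ set

$$
\delta_k:=2\zeta(d+1)\theta_{k-1}W_\infty=\frac{2\zeta c\,(d+1)W_\infty}{k+c-1}.
$$

Then $(1-\theta_k)\delta_k\le\delta_{k+1}$. We prove by induction that, for $k\ge1$,

$$
\Delta^k(S)\le\delta_kh_{|S|}\qquad\text{for all }S. \tag{16}
$$

Suppose that (16) first fails at $k+1$, where $k\ge0$. Choose $S$ maximizing $\Delta^{k+1}(S)-\delta_{k+1}h_{|S|}$. This set is proper. By Lemma 4,

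$$
\Delta^{k+1}(s)-\Delta^{k+1}(t)\ge\delta_{k+1}\qquad\text{for }s\in S,\ t\notin S.
$$

By Lemma 3, every load $\tilde L$ used at iteration $k$ satisfies $\|\tilde L-L^{k+1}\|_\infty<\delta_{k+1}/2$. Hence $\mathbf 1_S$ coarsens $\tilde L-L^*$, and Lemma 6 gives $g_n^k(S)\le r_n^*(S)$ for every $n$. Consequently,

$$
\Delta^{k+1}(S)\le(1-\theta_k)\Delta^k(S)\le\delta_{k+1}h_{|S|}.
$$

The last step uses $\theta_0=1$ if $k=0$, and the induction hypothesis otherwise. This contradiction proves (16).

Apply (16) to singletons and their complements. Since the entries of $\Delta^k$ sum to zero, we get $\|\Delta^k\|_\infty\le(T-1)\delta_k/2$. Letting $\zeta$ decrease to 1 proves the theorem. ∎
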